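# Sharp convergence rates for epsilon-nondominated sets in convex polynomial multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Stein showed that the $\varepsilon$-nondominated set of a compact set converges to the weakly nondominated set, and observed that this may happen arbitrarily slowly, even for convex sets. We determine the exact worst-case rate for continuous problems on a box whose $m\ge2$ objectives and $k$ constraint functions are globally convex polynomials of degrees $p_1\ge\dots\ge p_m$ and $q_1,\dots,q_k$. The Hausdorff distance is $O(\varepsilon^{1/N})$ with

$$N=q_1\cdots q_k\,\bigl(1+(p_1-1)+\dots+(p_{m-1}-1)\bigr).$$

The exponent does not depend on the number of variables, and no constraint qualification is needed. For every choice of degrees we construct a problem, with additional affine constraints, which attains this rate. We also find the sharp exponent in the decision space. The image space estimate extends to mixed-integer problems with two objectives. For three convex quadratic objectives, a single binary variable rules out every dimension-free exponent.

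**KEYWORDS**
Epsilon-nondominated set, weakly nondominated set, error bound, convex polynomial, mixed-integer optimization, branch-and-bound

## 1. Introduction

We consider multiobjective optimization problems

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ x\in X \tag{MOP}$$

with $f:\mathbb R^n\to\mathbb R^m$, $m\ge2$, $g:\mathbb R^n\to\mathbb R^k$ and a compact box $X$. Vector inequalities are meant componentwise, and $e$ is the all ones vector. We write $M$ for the feasible set and put $Y=f(M)$. The weakly nondominated set and, for $\varepsilon>0$, the $\varepsilon$-nondominated set are

$$Y_{wN}=\{y\in Y\mid \nexists\,v\in Y:\ v<y\},$$

$$Y_N^\varepsilon=\{y\in Y\mid \nexists\,v\in Y:\ v\le y-\varepsilon e,\ v\ne y-\varepsilon e\}.$$

The weakly efficient set is $M_{wE}=M\cap f^{-1}(Y_{wN})$.

Branch-and-bound methods like the one from [4] stop with a provisional nondominated set $\mathcal F\subseteq Y_N^\varepsilon$. Eichfelder and Stein [5] studied what this guarantee means for small $\varepsilon$. They proved that $Y_N^\varepsilon$ tends to $Y_{wN}$ in the Hausdorff metric [5, Prop. 3.6] (see also [6]), and that its elements approach the boundary of $Y+\mathbb R^m_+$ at linear speed [5, Prop. 3.7]. That boundary, however, contains unattainable points. For the attainable set $Y_{wN}$ they pointed out that no rate holds in general, not even for convex $Y$.

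For polynomial data the Łojasiewicz inequality yields some Hölder rate, but its exponent may be exponentially small in $n$, cf. [9]. Explicit exponents are available for linear problems, where the exponent is one [3], and for strongly convex objectives, where the exponent $1/2$ is valid, cf. [12]. Hölder stability has also been derived from growth assumptions in the image space [1], and from nondegeneracy at infinity for polynomial problems [8]. The recent paper [14] compares dominance-based quality measures, whereas our concern is the distance to $Y_{wN}$.

The closest earlier results are error bounds for convex inequality systems. For $k$ convex quadratic inequalities, Wang and Pang [13] obtained an exponent which is $2^{-k}$ in the worst case. Single convex polynomials are treated in [10,15], and systems of them in [2], with exponents depending on $n$. These results bound the distance to one convex set. In contrast, $M_{wE}$ is a union of infinitely many solution sets of weighted sum problems, and it is usually nonconvex.

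This article shows exactly how far [5, Prop. 3.6] can be improved for convex polynomial data. Given degree bounds $p_1\ge\dots\ge p_m$ for the objectives and $q_1,\dots,q_k$ for the constraints, let

$$Q:=\prod_{i=1}^kq_i,\qquad N_r:=Q\Bigl(1+\sum_{j=1}^r(p_j-1)\Bigr),\quad r=1,\dots,m. \tag{1}$$

We prove that the best exponent valid for all such problems, with any number of variables and of further affine constraints, is $1/N_{m-1}$ in the image space and $1/N_m$ in the decision space. Thus constraint degrees multiply, while objective degrees only add up. For convex quadratic objectives on a polytope the image space rate is $\varepsilon^{1/m}$, and $k$ convex quadratic constraints slow it down to $\varepsilon^{1/(2^km)}$. To our knowledge, these rates are new even in the quadratic case.

Section 2 provides two lemmas on convex polynomials. The rates are proved in Section 3.1, and the matching examples are constructed in Section 3.2. While the convergence results of [5] are unaffected by integer variables, Section 4 shows that our image space rate survives them for $m=2$ and fails for $m\ge3$. Section 5 contains final remarks.

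## 2. Preliminaries

**Assumption 1.** *The feasible set is nonempty. Each $f_j$ and each $g_i$ is a polynomial which is convex on $\mathbb R^n$ and has degree at most $p_j$ and $q_i$, respectively. Here $p_1\ge\dots\ge p_m$, and all $p_j,q_i$ lie in $\{1,2,4,6,\dots\}$.*

The last condition is no restriction, since a nonaffine convex polynomial has even degree.

All norms are Euclidean unless stated otherwise, and $\operatorname{ex}(A,A')=\sup_{a\in A}\operatorname{dist}(a,A')$. Because of $Y_{wN}\subseteq Y_N^\varepsilon$, the Hausdorff distance of these two sets is $\operatorname{ex}(Y_N^\varepsilon,Y_{wN})$. The letter $C$ denotes positive constants which depend only on the problem data and may change from line to line.

For $x\in M$ we use the gap function (cf. [12])

$$\gamma(x):=\max_{z\in M}\ \min_{j=1,\dots,m}\bigl(f_j(x)-f_j(z)\bigr)\ \ge0 .$$

It vanishes exactly on $M_{wE}$, and the definitions give

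$$\gamma(x)<\varepsilon\ \Longrightarrow\ f(x)\in Y_N^\varepsilon\ \Longrightarrow\ \gamma(x)\le\varepsilon. \tag{2}$$

The decomposition in the first lemma is classical. We need it together with a growth estimate.

**Lemma 2.1.** *Let $h$ be a convex polynomial on $\mathbb R^n$ of degree at most $d\ge1$. Then there are an orthogonal projector $P$, a vector $c$ and some $\kappa>0$ with*

$$h(z)=h(Pz)+c^\top z\qquad\text{for all }z\in\mathbb R^n, \tag{3}$$

$$\frac{h(z)+h(z')}2-h\Bigl(\frac{z+z'}2\Bigr)\ge\kappa\,\|P(z-z')\|^d\qquad\text{for all }z,z'\in X. \tag{4}$$

**Proof.** By [11, Th. 8.8], if a finite convex function is affine on one line, then it is affine with the same slope on all parallel lines. Moreover, the directions of such lines form a subspace $V$ on which the slope is linear. Hence some $c\in V$ satisfies $h(z+v)=h(z)+c^\top v$ for all $z\in\mathbb R^n$, $v\in V$. This gives (3) with the projector $P$ onto $V^\perp$.

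For $P=0$ the estimate (4) is trivial. Otherwise we have $d\ge2$. Write $Pz=a+sv$ and $Pz'=a-sv$ with $a\in PX$, a unit vector $v\in V^\perp$ and $s=\|P(z-z')\|/2$. For $u(t):=h(a+tv)$, the polynomial $u''$ is nonnegative, not identically zero, and of degree at most $d-2$. By compactness, its largest coefficient in modulus is bounded away from zero, uniformly in $(a,v)$. By (3), the left-hand side of (4) equals

$$\frac{u(s)+u(-s)}2-u(0)=\frac{s^2}2\int_{-1}^1(1-|t|)\,|u''(st)|\,dt .$$

The integral is a norm of the polynomial $t\mapsto u''(st)$. All norms on polynomials of degree at most $d-2$ are equivalent, so the integral is at least a constant multiple of $\min\{1,s^{d-2}\}$. Since $s$ is bounded, (4) follows. □

Hoffman's theorem [7] states that for each matrix $A$ there is some $C$ with

$$\operatorname{dist}(x,\{z\mid Az\le b\})\le C\,\|(Ax-b)_+\|$$

for all $x$ and all $b$ for which the polyhedron is nonempty. The next lemma extends it to convex polynomials. For quadratic functions and fixed $b$ the estimate follows from [13], but uniformity in $b$ will be essential for us.

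**Lemma 2.2.** *Let $g_1,\dots,g_k$ be convex polynomials of degrees at most $q_1,\dots,q_k$, put $Q=q_1\cdots q_k$, and let $A$ be a matrix. Then there is some $C$ with the following property. For every $b$ such that*

$$S:=\{z\in X\mid Az\le b,\ g(z)\le0\}$$

*is nonempty, every $\delta\ge0$, and every $x\in X$ with $Ax\le b+\delta e$ and $g(x)\le\delta e$, we have $\operatorname{dist}(x,S)\le C\delta^{1/Q}$.*

**Proof.** We use induction on $k$, for all matrices $A$ simultaneously. As $X$ is bounded, we may assume $\delta\le1$. The case $k=0$ is Hoffman's theorem.

For $k\ge1$, Hoffman's theorem provides some $\hat x\in X$ with $A\hat x\le b$ and $\|\hat x-x\|\le C\delta$, so that $g(\hat x)\le C\delta e$. Let $x'$ be the point of $S$ closest to $\hat x$. For $x'=\hat x$ we are done.

Otherwise the midpoint of $\hat x$ and $x'$ does not lie in $S$, so some $g_i$ is positive there. Let $P_i,c_i$ belong to $g_i$ as in Lemma 2.1. Then (4) yields $\|P_i(\hat x-x')\|\le C\delta^{1/q_i}$. We replace the constraint $g_i(z)\le0$ by the linear constraints

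$$P_iz=P_ix',\qquad c_i^\top z\le-g_i(P_ix').$$

By (3) the resulting set $S'$ satisfies $x'\in S'\subseteq S$. The enlarged coefficient matrix depends only on $A$ and $i$. In view of

$$c_i^\top\hat x+g_i(P_ix')=g_i(\hat x)+g_i(P_ix')-g_i(P_i\hat x)\le C\delta^{1/q_i},$$

the point $\hat x$ violates each constraint of $S'$ by at most $C\delta^{1/q_i}$. The induction hypothesis gives $\operatorname{dist}(\hat x,S')\le C(\delta^{1/q_i})^{q_i/Q}=C\delta^{1/Q}$, which implies the assertion. □

## 3. Approximation rates

### 3.1. Convergence of ε-nondominated points

A point with a small gap almost minimizes some Lagrangian. The difficulty is that the multipliers may have very different orders of magnitude, and the minimizers of the corresponding weighted sum may be far away. We shall discard the small multipliers and correct the remaining ones. If the two groups are sufficiently well separated, the new weighted sum has a minimizer nearby.

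In this subsection we append the $2n$ inequalities describing $X$ to $g$, with degree bound one. This does not change $Q$. Let $J$ and $G$ be disjoint index sets for the objectives and the constraints, let $I=J\cup G$, and let $d_i$ be the degree bound of the function with index $i\in I$. For a given $x\in M$ we put

$$h_i:=f_i-f_i(x)\quad(i\in J),\qquad h_i:=g_i\quad(i\in G),$$

so that $h_i(x)\le0$ for all $i\in I$. The objects $P_i$, $c_i$ and a common $\kappa$ from Lemma 2.1 do not depend on $x$. Neither do the Lipschitz constants of the $h_i$ on the compact convex set

$$K:=\{z\in\mathbb R^n\mid\operatorname{dist}(z,X)\le1+\operatorname{diam}X\}.$$

**Lemma 3.1.** *Let Assumption 1 hold, and let $x\in M$ and $\varepsilon>0$ satisfy $\gamma(x)\le\varepsilon$. Then there is some $\mu\in\mathbb R^I_+$ with*

$$\sum_{j\in J}\mu_j=1\qquad\text{and}\qquad\sum_{i\in I}\mu_ih_i(z)\ge-2\varepsilon\quad\text{for all }z\in K. \tag{5}$$

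**Proof.** At each $z\in K$, at least one of the convex functions $h_j+2\varepsilon$, $j\in J$, and $h_i$, $i\in G$, is positive. By the minimax theorem, some convex combination of them is positive on all of $K$. Evaluating it at $x$ shows that the coefficients with indices in $J$ do not all vanish. Division by their sum gives (5). □

For $R\subseteq I$ we define $Q(R):=\prod_{i\in G\setminus R}d_i$. In the next lemma, $R$ indexes the multipliers which are kept.

**Lemma 3.2.** *Under Assumption 1 there are constants $\theta\in(0,1/m)$ and $C$ with the following property. Let $x\in M$, $\varepsilon>0$ and $\mu\in\mathbb R_+^I$ satisfy (5). Let $R\subseteq I$ with $R\cap J\ne\emptyset$, $\delta\in(0,1]$ and $\eta>0$ satisfy*

$$\varepsilon\le\eta\delta,\qquad \mu_i\le\eta\quad(i\notin R),\qquad \eta\le\theta\,\mu_i\,\delta^{d_i-1}\quad(i\in R). \tag{6}$$

*Then $\operatorname{dist}(x,M_{wE})\le C\delta^{1/Q(R)}$ holds.*

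**Proof.** There are only finitely many sets $R$, so constants may depend on $R$. Let $V:=\bigcap_{i\in R}\ker P_i$, and let $P$ be the orthogonal projector onto $V^\perp$. By (3) we have

$$h_i(z+v)=h_i(z)+c_i^\top v\qquad(i\in R,\ z\in\mathbb R^n,\ v\in V). \tag{7}$$

At $z=x$ all terms $\mu_ih_i(z)$ in (5) are nonpositive. Since (6) implies $\mu_i\ge\eta$ for $i\in R$, we obtain

$$|h_i(x)|\le2\varepsilon/\mu_i\le2\delta\qquad(i\in R). \tag{8}$$

*Step 1: The correction of the multipliers.*

For $i\notin R$ and $z\in K$ we have $\mu_ih_i(z)\le C\eta\|z-x\|$. Hence (5) and (6) show that $\psi:=\sum_{i\in R}\mu_ih_i$ satisfies

$$\psi(z)\ge-C\eta\,(\delta+\|z-x\|)\qquad(z\in K). \tag{9}$$

Insert $z=x\pm v$ with a unit vector $v\in V$. From (7) and $\psi(x)\le0$ we get $|\sum_{i\in R}\mu_ic_i^\top v|\le C\eta$. Thus $(\mu_i)_{i\in R}$ solves a fixed homogeneous linear system up to an error of order $\eta$. Its orthogonal projection $\mu'$ onto the solution space satisfies

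$$\sum_{i\in R}\mu_i'c_i^\top v=0\quad(v\in V),\qquad|\mu_i'-\mu_i|\le C_0\eta\quad(i\in R).$$

The constant $C_0$ does not depend on $\theta$. We fix $\theta\in(0,1/m)$ with $\theta C_0\le1/2$ for all $R$. Then (6) gives $\mu_i'\ge\mu_i/2>0$ for all $i\in R$.

By (8) we have $|h_i(z)|\le C(\delta+\|z-x\|)$ on $K$ for $i\in R$. Therefore $\psi':=\sum_{i\in R}\mu_i'h_i$ also satisfies (9), with a larger constant. By (7), $\psi'$ is invariant under translations from $V$. For $z\in X$ the point $x+P(z-x)$ lies in $K$ and differs from $z$ by an element of $V$. Consequently

$$\psi'(z)\ge-C\eta\,(\delta+\|P(z-x)\|)\qquad(z\in X). \tag{10}$$

*Step 2: Estimates for a minimizer of the new weighted sum.*

Let $x'$ minimize $\sum_{j\in R\cap J}\mu_j'f_j$ over $M$. Since $x$ is feasible for this problem, we have

$$\psi'(x')\le-\sum_{i\in R\cap G}\mu_i'|g_i(x')|.$$

We bound $\psi'((x+x')/2)$ from above by (4), using $\psi'(x)\le0$, and from below by (10). This yields

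$$\kappa\sum_{i\in R}\mu_i'\|P_i(x'-x)\|^{d_i}+\frac12\sum_{i\in R\cap G}\mu_i'|g_i(x')|\le C\eta\,(\delta+\|P(x'-x)\|). \tag{11}$$

Put $s:=\max_{i\in R}\|P_i(x'-x)\|$. The seminorms $\|P\,\cdot\|$ and $\max_{i\in R}\|P_i\,\cdot\|$ have the same kernel $V$, so $\|P(x'-x)\|\le Cs$.

Suppose that $s>\delta$, and let $i\in R$ attain the maximum. Then $P_i\ne0$, hence $d_i\ge2$. From (11) and (6) we get

$$\mu_is^{d_i}\le C\eta s\le C\mu_i\delta^{d_i-1}s .$$

So $s\le C\delta$ holds in any case, and the right-hand side of (11) is at most $C\eta\delta$. With $\mu_i'\ge\eta/2$ we arrive at

$$\|P(x'-x)\|\le C\delta,\qquad|g_i(x')|\le C\delta\quad(i\in R\cap G). \tag{12}$$

For $i\in R\cap G$, the relations (3), (8), (12) and $s\le C\delta$ further imply

$$|c_i^\top(x'-x)|\le|g_i(x')|+|g_i(x)|+|g_i(P_ix')-g_i(P_ix)|\le C\delta. \tag{13}$$

*Step 3: The construction of a minimizer close to $x$.*

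The point $x'$ may still be far from $x$. It belongs to the set

$$S:=\{z\in X\mid Pz=Px',\ \ c_i^\top z=c_i^\top x'\ (i\in R\cap G),\ \ g_i(z)\le0\ (i\in G\setminus R)\}.$$

Let $z\in S$. Then $z-x'\in V$, and (7) gives $g_i(z)=g_i(x')$ for all $i\in R\cap G$. In particular, $z$ is feasible. Since also $\psi'(z)=\psi'(x')$ holds, the weighted sum from Step 2 takes the same value at $z$ and $x'$. Its weights are positive and $R\cap J\neq\emptyset$, so $z$ is weakly efficient. This shows $S\subseteq M_{wE}$.

The point $x$ satisfies the inequalities defining $S$, and by (12) and (13) it violates the equations by at most $C\delta$. Their coefficient matrix depends only on $R$. Lemma 2.2 therefore yields $\operatorname{dist}(x,S)\le C\delta^{1/Q(R)}$. □

It remains to find a set $R$ which satisfies (6). This is where the numbers from (1) arise.

**Theorem 3.3.** *Under Assumption 1 there is some $C>0$ such that the following assertions hold:*

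a) $\operatorname{dist}(x,M_{wE})\le C\,\gamma(x)^{1/N_m}$ *for all* $x\in M$.

b) $\operatorname{ex}(Y_N^\varepsilon,Y_{wN})\le C\,\varepsilon^{1/N_{m-1}}$ *for all* $\varepsilon>0$.

**Proof.** Let $N=N_m$ in part a) and $N=N_{m-1}$ in part b). Consider $x\in M$ and $\varepsilon>0$ with $\gamma(x)\le\varepsilon$, and choose $\mu$ by Lemma 3.1. As $M$ and $Y$ are bounded, it suffices to treat small $\varepsilon$. With $\theta$ from Lemma 3.2 we may thus write

$$\varepsilon=\theta^{|I|+1}\rho^N\qquad\text{with }\rho\in(0,1].$$

*Step 1: The selection of $R$.*

Start with $R=\emptyset$, $\delta=\rho^Q$ and $\eta=\theta$. As long as some $i\notin R$ satisfies $\mu_i>\eta$, choose one such index and perform, in this order, the updates

$$R\leftarrow R\cup\{i\},\qquad\delta\leftarrow\rho^{Q(R)},\qquad\eta\leftarrow\theta\,\eta\,\delta^{d_i-1}.$$

During this process $\eta$ decreases, while $\delta$ does not decrease and never exceeds $\rho$. The inequality $\eta\le\theta\mu_i\delta^{d_i-1}$ holds directly after $i$ has been added, and hence from then on. At termination the second and third conditions in (6) are therefore satisfied. Moreover, $\eta<1/m$ and $\sum_{j\in J}\mu_j=1$ then force $R\cap J\ne\emptyset$.

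*Step 2: A lower bound for $\eta\delta$.*

If a constraint index $i$ is added, then $\delta_{\rm old}=\delta_{\rm new}^{d_i}$. Hence $\eta\delta$ is only multiplied by $\theta$. If an objective index $j$ is added, then $\delta$ is unchanged, and $\eta\delta$ is multiplied by $\theta\delta^{d_j-1}\ge\theta\rho^{Q(d_j-1)}$. At every stage we thus have

$$\eta\delta\ \ge\ \theta^{|I|+1}\,\rho^{\,Q\left(1+\sum_{j\in R\cap J}(d_j-1)\right)}. \tag{14}$$

*Step 3: The proof of a).*

For $N=N_m$, inequality (14) gives $\varepsilon\le\eta\delta$. Lemma 3.2 applies at termination and yields

$$\operatorname{dist}(x,M_{wE})\le C\delta^{1/Q(R)}=C\rho\le C\varepsilon^{1/N}. \tag{15}$$

For $\gamma(x)>0$ the assertion follows with $\varepsilon=\gamma(x)$. For $\gamma(x)=0$ it is trivial.

*Step 4: The proof of b).*

By (2) it suffices to show $\operatorname{dist}(f(x),Y_{wN})\le C\rho$. Now $N=N_{m-1}$. Since $p_m$ is the smallest objective degree bound, (14) gives $\varepsilon\le\eta\delta$ at every stage with $J\not\subseteq R$.

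*Case 4.1: $J\not\subseteq R$ at termination.* Then (15) holds again, and we use the Lipschitz continuity of $f$ on $X$.

*Case 4.2: $J\subseteq R$ at termination.* Take the values $\eta,\delta$ immediately before the last objective index is added. They satisfy $\varepsilon\le\eta\delta$ and $\mu_j>\eta$ for all $j\in J$. Let $z$ minimize $\sum_jf_j$ over $\{z\in M\mid f(z)\le f(x)\}$. Then $f(z)\in Y_{wN}$, and (5) implies

$$\eta\,\|f(x)-f(z)\|\le\sum_{j\in J}\mu_j\bigl(f_j(x)-f_j(z)\bigr)\le2\varepsilon\le2\eta\delta .$$

Hence $\operatorname{dist}(f(x),Y_{wN})\le2\delta\le2\rho$. □

### 3.2. Sharpness of the exponents

Let degrees $p_j,q_i$ as in Assumption 1 be given. For $r\in\{m-1,m\}$ we define the feasible set

$$M^r:=\bigl\{(x,u)\in[0,1]^r\times[0,1]^{k+1}\ \big|\ u_i^{q_i}\le u_{i-1}\ (i=1,\dots,k),\ \ u_0\le x_j\ (j=1,\dots,r)\bigr\},$$

where $u=(u_0,\dots,u_k)$. With the convention $x_0:=0$, let

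$$f_j(x,u):=x_j^{p_j}-x_{j-1},\qquad j=1,\dots,r .$$

The chain of constraints in $u$ is the familiar worst case for scalar error bounds, cf. [2,13]. The affine constraints $u_0\le x_j$ make this one chain act on all of $f_1,\dots,f_r$ at once. Consider the problems

$$\min\ (f_1,\dots,f_m)\quad\text{s.t.}\quad(x,u)\in M^m, \tag{$P_a$}$$

$$\min\ (f_1,\dots,f_{m-1},u_k)\quad\text{s.t.}\quad(x,u)\in M^{m-1}. \tag{$P_b$}$$

Both satisfy Assumption 1, and the additional affine constraints do not change the numbers in (1). Both also possess the Slater point $x_j=1/2$, $u_i=2^{-i-2}$, so Slater's condition does not lead to better exponents.

**Theorem 3.4.** *For any degrees as in Assumption 1 there is some $c>0$ such that the following assertions hold for all sufficiently small $\varepsilon>0$:*

a) *Problem $P_a$ has a feasible point with gap at most $\varepsilon$ whose distance from $M_{wE}$ is at least $c\,\varepsilon^{1/N_m}$.*

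b) *Problem $P_b$ satisfies $\operatorname{ex}(Y_N^\varepsilon,Y_{wN})\ge c\,\varepsilon^{1/N_{m-1}}$.*

**Proof.** We treat both problems together, with $r=m$ and $r=m-1$, respectively.

*Step 1: Every weakly efficient point satisfies $u_k=0$.*

Let $(x,u)\in M^r$ with $u_k>0$. Then $x_j\ge u_0\ge u_k^Q>0$ holds for all $j$. Put $a_0:=0$ and

$$a_j:=\frac{a_{j-1}+1}{p_jx_j^{p_j-1}},\qquad j=1,\dots,r.$$

Each of $f_1,\dots,f_r$ has derivative $-1$ at $x$ in the direction $-a=-(a_1,\dots,a_r)$. For small $t>0$ the point $(x-ta,0)$ is feasible, and it strictly improves $f_1,\dots,f_r$ as well as $u_k$.

*Step 2: A point with $u_k=\rho$ and a small gap.*

For $\rho\in(0,1]$ let $\delta:=\rho^Q$, and define $(\bar x,\bar u)\in M^r$ by $\bar x=\delta e$, $\bar u_k=\rho$ and $\bar u_{i-1}=\bar u_i^{q_i}$. Choose the weights $\lambda_1:=1$ and $\lambda_{j+1}:=p_j\delta^{p_j-1}\lambda_j$. Then

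$$\sum_{j=1}^r\lambda_jf_j(x,u)=\sum_{j=1}^{r-1}\lambda_j\bigl(x_j^{p_j}-p_j\delta^{p_j-1}x_j\bigr)+\lambda_rx_r^{p_r}.$$

Each bracket is minimal at $x_j=\delta$, and the last term is nonnegative on $M^r$. Hence all $(x,u)\in M^r$ satisfy

$$\sum_{j=1}^r\lambda_j\bigl(f_j(\bar x,\bar u)-f_j(x,u)\bigr)\le\lambda_r\delta^{p_r}=p_1\cdots p_{r-1}\,\rho^{N_r}.$$

Since $\sum_j\lambda_j\ge1$, it follows that $\gamma(\bar x,\bar u)\le p_1\cdots p_{r-1}\rho^{N_r}$.

*Step 3: Conclusion.*

Choose $\rho$ with $p_1\cdots p_{r-1}\rho^{N_r}=\varepsilon/2$. By Step 1, the distance of $(\bar x,\bar u)$ from $M_{wE}$ is at least $\rho$, which proves a). In $P_b$, the image of $(\bar x,\bar u)$ lies in $Y_N^\varepsilon$ by (2). Its last entry is $\rho$, while all points of $Y_{wN}$ have last entry zero. This proves b). □

The same exponent governs the output of the branch-and-bound methods from [5]. Assumptions 1–3 of that paper ask for a box $Z$ with $f(X)\subseteq\operatorname{int}Z$, a finite set $\mathcal F\subseteq Y$ of mutually nondominated points, its set $UB$ of local upper bounds in $Z$, and a finite lower bounding set $LB\subseteq Z$ for $Y$ below the anti-ideal point of $f(X)$. The width $w(LB,UB)$ is the largest shortest edge length among the boxes $[\ell b,ub]$ with $\ell b\in LB$, $ub\in UB$ and $\ell b\le ub$.

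**Corollary 3.5.** *Under Assumption 1, all such sets with $w(LB,UB)<\varepsilon$ satisfy $\operatorname{ex}(\mathcal F,Y_{wN})\le C\varepsilon^{1/N_{m-1}}$. For no choice of degrees can this exponent be increased, if additional affine constraints are admitted.*

**Proof.** The estimate follows from $\mathcal F\subseteq Y_N^\varepsilon$ [4,5] and Theorem 3.3b).

For sharpness, let $Y$ be the image set of $P_b$, and let $y\in Y_N^\varepsilon$ be the point constructed above. Add a new variable $t\in[0,1]$ to every objective. The image set becomes $Y+[0,1]e$, and its weakly nondominated set is still $Y_{wN}$.

Choose a finite set $D\subseteq Y$ which is $\varepsilon$-dense in $Y$ in the maximum norm. Let $\mathcal F$ consist of the nondominated points of $\{y\}\cup(D+2\varepsilon e)$, and put $LB:=D-\varepsilon e$. For small $\varepsilon$ these sets meet the above requirements, and $y\in Y_N^\varepsilon$ ensures $y\in\mathcal F$.

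For each $\ell b\in LB$, some $v\in\mathcal F$ satisfies $v\le\ell b+3\varepsilon e$. No local upper bound $ub$ satisfies $v<ub$ [5, Def. 2.1]. Hence $w(LB,UB)\le3\varepsilon$, whereas $\operatorname{ex}(\mathcal F,Y_{wN})\ge c\,\varepsilon^{1/N_{m-1}}$. □

## 4. The mixed-integer setting

We now require some of the variables in MOP to be integer. The sets $M$, $Y$ and the function $\gamma$ refer to the resulting problem. Fixing the integer variables splits $M$ into finitely many nonempty convex pieces, whose images we denote by $Y^a$.

**Theorem 4.1.** *Let Assumption 1 hold for a mixed-integer problem with $m=2$. Then $\operatorname{ex}(Y_N^\varepsilon,Y_{wN})\le C\varepsilon^{1/N_1}$ holds for some $C$ and all $\varepsilon>0$.*

**Proof.** Note that $N_1=Qp_1$. It suffices to consider small $\varepsilon$. Let $y=f(x)\in Y_N^\varepsilon$ with $x$ in piece $a$, and put $b:=y-\gamma(x)e$. By the definition of $\gamma$, no $v\in Y$ satisfies $v<b$, but some $y'\in Y$ satisfies $y'\le b$.

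If $y'=b$, then $b\in Y_{wN}$ and $\|y-b\|\le\sqrt2\,\varepsilon$. Otherwise $y'$ and $b$ agree in exactly one entry. Both objectives have degree at most $p_1$, so by symmetry we may assume $y_1'=b_1$ and $y_2'<b_2$.

For each piece $c$ let $\tau^c:=\min\{v_1\mid v\in Y^c\}$, and choose $c$ with $y'\in Y^c$. If $\tau^c<b_1$ held, the convexity of $Y^c+\mathbb R^2_+$ would provide some $v\in Y^c$ with $v<b$. Hence $b_1=\tau^c$ and

$$\tau^a\le y_1\le\tau^c+\varepsilon .$$

There are only finitely many pieces, so for small $\varepsilon$ this implies $\tau^a\le\tau^c$. We may thus apply Lemma 2.2 to piece $a$ with the additional constraint $f_1-\tau^c\le0$. It yields some $y''\in Y^a$ with $y_1''\le\tau^c$ and $\|y''-y\|\le C\varepsilon^{1/N_1}$.

If $y''\in Y_{wN}$, we are done. Otherwise the number $\sigma^c:=\inf\{v_2\mid v\in Y,\ v_1<\tau^c\}$ satisfies $b_2\le\sigma^c<y_2''$. The corner $(\tau^c,\sigma^c)$ is then within $C\varepsilon^{1/N_1}$ of $y$, and no point of $Y$ strictly dominates it. There are finitely many such corners, and those outside the closed set $Y$ have positive distance from it. For small $\varepsilon$ our corner therefore lies in $Y$, and hence in $Y_{wN}$. □

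With three objectives a new effect appears. Two pieces may touch in the first two objectives, to an order which grows with the dimension, while the third objective keeps their images apart.

**Theorem 4.2.** *For each odd $\ell\ge3$ there is a box-constrained problem with $\ell$ continuous variables, one binary variable, two convex quadratic objectives and one linear objective such that*

$$\operatorname{ex}(Y_N^\varepsilon,Y_{wN})\ge c\,\varepsilon^{1/(\ell-1)}$$

*holds for some $c>0$ and all sufficiently small $\varepsilon>0$.*

**Proof.** The positive numbers $a_i:=(i+1)^{\ell-1}/((i-1)!\,(\ell-i)!)$ appear in the partial fraction expansion

$$\frac{(\lambda-1)^{\ell-1}}{\prod_{i=1}^\ell(\lambda+i)}=\sum_{i=1}^\ell\frac{(-1)^{i-1}a_i}{\lambda+i}. \tag{16}$$

Let $b_i(z):=z$ for odd $i$ and $b_i(z):=1-z$ for even $i$. For $x\in[0,1]^\ell$ and $z\in\{0,1\}$ we minimize

$$f_1=\sum_{i=1}^\ell a_ix_i^2,\qquad f_2=\sum_{i=1}^\ell\frac{a_i}i\,\bigl(x_i-b_i(z)\bigr)^2,\qquad f_3=z.$$

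These functions are convex in $(x,z)$. For fixed $z$ and $\lambda>0$, the function $f_1+\lambda f_2$ has the unique minimizer $x_i=b_i(z)\lambda/(\lambda+i)$, with value

$$\varphi_z(\lambda)=\sum_{i=1}^\ell b_i(z)\,\frac{a_i\lambda}{\lambda+i}.$$

By (16) we have $\varphi_1(1)=\varphi_0(1)$ and

$$0<\varphi_1(\lambda)-\varphi_0(\lambda)<(\lambda-1)^{\ell-1}\qquad(\lambda>0,\ \lambda\ne1). \tag{17}$$

Let $y(\lambda)\in Y$ be the image of the minimizer for $z=1$. The gap of this minimizer is at most $\varphi_1(\lambda)-\varphi_0(\lambda)$. By (2) and (17), we get $y(\lambda_\varepsilon)\in Y_N^\varepsilon$ for $\lambda_\varepsilon:=1+\varepsilon^{1/(\ell-1)}$.

Now let $v\in Y_{wN}$ with $v_3=1$. Then no $x\in[0,1]^\ell$ satisfies both $f_1(x,0)<v_1$ and $f_2(x,0)<v_2$. By the minimax theorem, some nonzero $\mu\in\mathbb R^2_+$ satisfies

$$\mu_1v_1+\mu_2v_2\le\min_{x\in[0,1]^\ell}\bigl(\mu_1f_1(x,0)+\mu_2f_2(x,0)\bigr).$$

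If one entry of $\mu$ vanishes, this gives $v_1=0$ or $v_2=0$. Otherwise $\lambda=\mu_2/\mu_1$ satisfies $\varphi_1(\lambda)\le v_1+\lambda v_2\le\varphi_0(\lambda)$. Then (17) and the uniqueness of the minimizer force $\lambda=1$ and $v=y(1)$.

Thus every point of $Y_{wN}$ other than $y(1)$ has a vanishing entry, while $y(1)>0$. For small $\varepsilon$ it follows that

$$\operatorname{dist}(y(\lambda_\varepsilon),Y_{wN})\ge\|y(\lambda_\varepsilon)-y(1)\|\ge c\,(\lambda_\varepsilon-1),$$

because $y_1(\lambda)=\sum_{i\text{ odd}}a_i\lambda^2/(\lambda+i)^2$ has a positive derivative at $\lambda=1$. □

Repeating the objective $f_3$ extends this example to every $m\ge3$.

## 5. Final remarks

For continuous problems with convex polynomial data, the limit theorem [5, Prop. 3.6] holds with the rate $\varepsilon^{1/N_{m-1}}$, and in general with no better one. For example, take five convex quadratic objectives on a polytope. To guarantee that the terminal provisional nondominated set lies within distance $\rho$ of $Y_{wN}$, an enclosure width of order $\rho^5$ is always sufficient and sometimes necessary. Only the exponent is dimension-free. The constant depends on the instance, as it already does in Hoffman's theorem.

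Convexity cannot be dropped. Following a standard example for the Łojasiewicz inequality (cf. [9]), take

$$f_1(x)=x_n^2+\sum_{i<n}(x_{i+1}-x_i^2)^2,\qquad f_2(x)=x_1$$

on $[0,1]^n$. All weakly nondominated points have second entry zero, while $(\rho^{2^n},\rho)$ is attained with gap $\rho^{2^n}$ for $\rho\in(0,1]$. So the exponent is at most $2^{-n}$.

Two cases remain open. Lemma 2.1 uses convexity on all of $\mathbb R^n$, so our results do not cover polynomials which are convex only on $X$. For mixed-integer problems with $m\ge3$, Theorem 4.2 shows that the worst-case exponent must depend on $n$, but we have not determined this dependence.
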